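# Permutation processes on products of set systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Pi$ be a uniformly distributed permutation of $\{1,\dots,n\}$, and let $S(A,B)$ count the points of $A$ that $\Pi$ sends into $B$. For arbitrary families $\mathcal A,\mathcal B$ of sets, the expected maxima of $S$ and $|S-\mathbb ES|$ over $\mathcal A\times\mathcal B$ are determined up to universal constants. Each family enters only through its own behavior under Bernoulli sampling. Besides two terms of Chevet type, the formulae contain a product term, which cannot be omitted. They are applied to limit theorems for set-indexed permutation processes and to randomly superposed set systems.

*Key words:* Random permutation; Chevet's inequality; Selector process; Sprinkling; Equicontinuity

*AMS Subject Classifications:* Primary 60E15, 60F17; Secondary 60C05, 62G10.

## 1. Introduction

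This paper is prompted by an observation of Dümbgen (1994, Section 3) about the permutation process
$$\sum_{i=1}^n f(y_i)\,g(z_{\Pi(i)}),\qquad (f,g)\in\mathcal F\times\mathcal G .$$
Here $y_i,z_j$ are fixed points, and $\Pi$ is a uniformly distributed permutation of $[n]:=\{1,\dots,n\}$. He noted that his uniform entropy condition passes from $\mathcal F$ and $\mathcal G$ to their product. Entropy, however, gives only an upper bound. Can the actual size of the process be computed from the two factors separately? We show that it can, for all classes of sets. General classes of functions are not treated.

Let $\mathcal A,\mathcal B$ be nonempty families of subsets of $[n]$, and define
$$S(A,B):=|\{i\in A:\Pi(i)\in B\}|,\qquad W(A,B):=S(A,B)-|A||B|/n .$$
We write $\|\cdot\|$ for the supremum norm on $\mathcal A\times\mathcal B$, and
$$a:=\max_{A\in\mathcal A}|A|/n,\qquad b:=\max_{B\in\mathcal B}|B|/n,\qquad \mu:=nab=\|\mathbb ES\|.$$
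The trivial case $\mu=0$ is excluded. Replacing a set with its complement only changes the sign of $W$, so for $\|W\|$ there is no loss in assuming $a,b\le1/2$. Statistics of the form $\|W\|$ occur in permutation tests for independence and for changepoints.

A natural guess comes from Gaussian matrices. By Chevet's (1978) inequality, the expected supremum of a Gaussian bilinear form over a product is comparable to the largest one over its sections. The corresponding quantities here are
$$\chi_1:=\max_{B\in\mathcal B}\mathbb E\max_{A\in\mathcal A}|W(A,B)|,\qquad \chi_2:=\max_{A\in\mathcal A}\mathbb E\max_{B\in\mathcal B}|W(A,B)| .$$
It turns out that for $a,b\le 1/2$,
$$\chi_1\vee\chi_2\ \le\ \mathbb E\|W\|\ \le\ C\Big(\chi_1+\chi_2+\frac{\chi_1\chi_2}{\mu}\Big). \tag{1}$$
Thus the guess is correct whenever $\chi_1\wedge\chi_2=O(\mu)$. Otherwise it may fail by a factor of order $n^{1/2}$. Theorems 1 and 2 give the exact order of $\mathbb E\|S\|$ and $\mathbb E\|W\|$ in every regime.

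Chevet's inequality has been extended to exponential and Weibull matrices by Adamczak et al. (2012) and Latała and Strzelecka (2023). These extensions rest on chaining, which is also the usual tool for permutation processes; see Han (2024). In the present setting chaining is not sharp. If $n=k^2$ and both families consist of all subsets of $[k]$, then $\mathbb E\|W\|\le2$, while the Gaussian process with the same covariance has expected supremum of order $n^{1/4}$. Products of bounded classes can also be handled by contraction (van der Vaart and Wellner, 1996, Section 2.10), but this does not exploit small values of $a$ and $b$. Finally, for independent selectors there are the structure theorems of Bednorz and Martynek (2022) and Park and Pham (2024); see also Talagrand (2021). They describe a supremum by a decomposition or cover of the whole index set, and do not express it in terms of the factors of a product.

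The two formulae are proved in Section 2. The main new ingredient is an argument that trades the pairs $(i,\Pi(i))$ for independently sampled points. Section 3 contains necessary and sufficient conditions for limit theorems, and Section 4 treats superposed set systems.

Throughout, $c$ and $C$ denote positive universal constants which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## 2. Two-sided bounds

Let $R(p)$ be a random subset of $[n]$ that contains each point independently with probability $p$. With independent Rademacher variables $\varepsilon_i$, put $\eta_i^p:=\varepsilon_i1\{i\in R(p)\}$ and $\eta^p(A):=\sum_{i\in A}\eta^p_i$. The results involve the functions
$$r_{\mathcal A}(p):=\mathbb E\max_{A\in\mathcal A}|A\cap R(p)|,\qquad d_{\mathcal A}(p):=\mathbb E\max_{A\in\mathcal A}|\eta^p(A)| ,$$
and their combinations
$$\Lambda_r(p,q):=r_{\mathcal A}(p)+r_{\mathcal B}(q)+\frac{r_{\mathcal A}(p)\,r_{\mathcal B}(q)}{npq},$$
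$$\Lambda_d(p,q):=d_{\mathcal A}(p)+d_{\mathcal B}(q)+\frac{d_{\mathcal A}(p)\,d_{\mathcal B}(q)}{npq}.$$

**Theorem 1.** *For arbitrary families $\mathcal A,\mathcal B$,*
$$\mathbb E\|S\|\asymp\inf_{0<p,q\le1}\Lambda_r(p,q).$$

**Theorem 2.** *If $a,b\le1/2$, then*
$$\mathbb E\|W\|\asymp\inf_{b\le p\le1,\ a\le q\le1}\Lambda_d(p,q).$$

**Corollary 1.** *If $a,b\le 1/2$, then* (1) *holds.*

Corollary 1 follows from Theorem 2 with $(p,q)=(b,a)$ and inequality (7) below. To interpret the product term, think of $r_{\mathcal A}(p)/p$ as the apparent size of the largest set in $\mathcal A$, judged from a sample of density $p$. The last term of $\Lambda_r$ is then the expected overlap of two fixed sets having these apparent sizes.

We first record some elementary properties. Let $u:=|\bigcup\mathcal A|$ and $v:=|\bigcup\mathcal B|$. For $\varphi=r_{\mathcal A}$ or $d_{\mathcal A}$,
$$\begin{gathered}\varphi\text{ is continuous and nondecreasing},\qquad \varphi(p)/p\text{ is nonincreasing},\\ (1\wedge up)/2\le d_{\mathcal A}(p)\le r_{\mathcal A}(p)\le up.\end{gathered}\tag{2}$$
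For the monotonicity statements, realize $R(\theta p)$, $\theta\le1$, as a thinning of $R(p)$ and use Jensen's inequality. The lower bound holds because $R(p)$ meets $\bigcup\mathcal A$ with probability at least $1-e^{-up}$.

Four known inequalities will be used. The variable $Z:=\max_A|A\cap R(p)|$ is self-bounding: deleting one point of $R(p)$ lowers it by at most one, and at most $Z$ points have this effect. By Boucheron et al. (2000),
$$\mathbb Ee^Z\le\exp((e-1)\mathbb EZ),\qquad \operatorname{Var}Z\le\mathbb EZ. \tag{3}$$
For a nonempty set $\Omega$ of permutations, let $D(\Omega,\pi)$ be the Euclidean distance from $0$ to the convex hull of the vectors $(1\{\pi(i)\ne\sigma(i)\})_{i\le n}$, $\sigma\in\Omega$. By Talagrand (1995, Theorem 5.1),
$$\mathbb P(\Pi\in\Omega)\,\mathbb E\exp(D(\Omega,\Pi)^2/16)\le1. \tag{4}$$
If $x^1,\dots,x^N\in[-1,1]^n$ have mutual Euclidean distances at least $\Delta$, then by Talagrand (2021, Section 6.4),
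$$\mathbb E\max_l\sum_i\varepsilon_ix^l_i\ge c\min\big(\Delta(\log N)^{1/2},\Delta^2\big). \tag{5}$$
Finally, if $\psi$ is 1-Lipschitz with $\psi(0)=0$, and $x$ ranges over a finite subset of $\mathbb R^n$, then by Ledoux and Talagrand (1991, Theorem 4.12),
$$\mathbb E\max_x\Big|\sum_i\varepsilon_i\psi(x_i)\Big|\le2\,\mathbb E\max_x\Big|\sum_i\varepsilon_ix_i\Big|. \tag{6}$$

Theorem 1 rests on the following two lemmata.

**Lemma 1.** *If $m\ge1/2$ and $r_{\mathcal A}(p),r_{\mathcal B}(q)\le m$, then $\mathbb E\|S\|\le C(m+m^2/(npq))$.*

**Lemma 2.** *There is a universal constant $m_0$ such that $\mathbb E\|S\|\ge cm$ whenever $m\ge m_0$ and $r_{\mathcal A}(p),r_{\mathcal B}(q)\ge m\ge npq$.*

The idea behind Lemma 1 is this. Delete pairs $(i,\Pi(i))$ until the maximum drops by one. The last deleted pair lies in a rectangle $U\times V$ spanned by the current maximizers. A random pair seldom falls into a small rectangle, so $U$ or $V$ is usually large. A few randomly sampled and well rewarded points will then more than restore the maximum. This cannot be repeated often, because the total reward is controlled by $r_{\mathcal A}$ and $r_{\mathcal B}$. Replacing interactions with one-point terms is familiar from diluted spin systems (Franz and Leone, 2003), but here the replacement is done adaptively.

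Lemma 2 uses a spread measure as in Frankston et al. (2021), together with Frieze's (1990) combination of second moments and concentration.

**Proof of Lemma 1.** List the pairs $(i,\Pi(i))$ in uniformly random order as $e_1,\dots,e_n$, and let $N:=\lceil n/2\rceil$. Given $e_1,\dots,e_t$, the pair $e_{t+1}$ is uniform on the $(n-t)^2$ pairs with unused coordinates. For $t<N$ there are at least $n^2/4$ of these.

Put $p':=p/(100m)$ and $q':=q/(100m)$. Take independent sequences of independent copies of $R(p')$ and $R(q')$, independent of the pairs. Let $R_j$ and $R_j'$ be the unions of their first $j$ members. Define
$$L_{t,j}(A,B):=\big|\{l\le t:e_l\in(A\setminus R_j)\times(B\setminus R'_j)\}\big|+9|A\cap R_j|+9|B\cap R_j'|,$$
$$M(t,j):=\|L_{t,j}\|,\qquad Z_j:=\max_A|A\cap R_j|+\max_B|B\cap R'_j| .$$
Then $\mathbb E\|S\|\le2\,\mathbb EM(N,0)$, and
$$M(0,j)=9Z_j,\qquad M(t,j)\le M(N,0)+9Z_j\quad\text{for }t\le N. \tag{8}$$
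Let $U(t,j)$ be the union of the sets $A\setminus R_j$, and $V(t,j)$ the union of the sets $B\setminus R_j'$, over all maximizers $(A,B)$ of $L_{t,j}$. We need two observations.

(i) The difference $M(t+1,j)-M(t,j)$ is $0$ or $1$. If it is $1$, then $e_{t+1}\in U(t,j)\times V(t,j)$. Indeed, a maximizer of $L_{t+1,j}$ must then count $e_{t+1}$ and also maximize $L_{t,j}$.

(ii) Always $M(t,j+1)\ge M(t,j)$. If $R_{j+1}$ meets $U(t,j)$, or $R'_{j+1}$ meets $V(t,j)$, then $M(t,j+1)\ge M(t,j)+8$. For each newly sampled point of $A$ or $B$ adds $9$ and removes at most one pair from the count.

Now define a walk, starting from $t_0:=N$. Given $t_j$, stop if $M(t_j,j)=M(0,j)$. Otherwise perform step $j$: let $t_{j+1}$ be the largest $t<t_j$ with $M(t,j)=M(t_j,j)-1$. Call this step *successful* if the condition in (ii) holds for $t=t_{j+1}$. Then
$$M(t_{j+1},j+1)\ge M(t_j,j)-1+8\cdot1\{\text{step }j\text{ is successful}\}. \tag{9}$$
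Call $(t,j)$ *narrow* if $|U(t,j)|<1/p'$ and $|V(t,j)|<1/q'$. Step $j$ is narrow if $(t_{j+1},j)$ is, and *wide* otherwise. With $\theta:=4/(n^2p'q')$, fix an integer
$$s\ge s_0:=50m+4e^2n\theta .$$
We bound the probabilities of three events.

The first event is that at least $s$ of the steps $0,\dots,2s-1$ are performed and narrow. Let $E(t,j)$ be the event that $(t,j)$ is narrow and $e_{t+1}\in U(t,j)\times V(t,j)$. For $t<N$, its conditional probability given $e_1,\dots,e_t$ and all the sets $R_l,R'_l$ is at most $\theta$. By (i), a narrow step $j$ entails $E(t_{j+1},j)$. Since the $t_j$ decrease strictly, a union bound over the $s$ indices and the $s$ times shows that the first event has probability at most
$$\binom{2s}{s}\binom Ns\theta^s\le(4en\theta/s)^s\le e^{-s}.$$

The second event is that there are at least $s$ wide steps, and fewer than $s/2$ of the first $s$ of them are successful. Given all pairs and the sets $R_l,R_l'$ with $l\le j$, one knows whether step $j$ is performed and wide. In that case its conditional probability of success is at least $1-e^{-1}>0.6$. By comparison with a binomial variable and Hoeffding's inequality, the second event has probability at most $e^{-s/50}$.

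The third event is $9Z_{2s}\ge2s$. Since $2sp'\ge p$ and $2sq'\ge q$, it follows from (2) that $\mathbb EZ_{2s}\le s/25$. By (3), the third event has probability at most $\exp((e-1)s/25-2s/9)\le e^{-s/10}$.

Suppose that none of the three events occurs. If the walk performed $2s$ steps, at least $s/2$ of them would be successful. Then (9) would give $M(t_{2s},2s)\ge M(N,0)+2s$, contradicting (8). So the walk stops at some $j<2s$, and
$$M(N,0)-j\le M(t_j,j)=9Z_j<2s .$$
Consequently $\mathbb P(M(N,0)\ge4s)\le3e^{-s/50}$ for all integers $s\ge s_0$. Since $25\le s_0\le C(m+m^2/(npq))$, summing over $s$ proves the lemma. $\square$

**Proof of Lemma 2.** Let $\kappa:=1/640$, $\delta:=\kappa/(16e)$ and $k:=\lfloor\delta m/2\rfloor$. We take $m_0$ so large that $k\ge128$; in particular $k\ge\delta m/4$. By (2), $r_{\mathcal A}(\delta p)\ge\delta m$. By (3) and Chebyshev's inequality, with probability at least $1/2$ the set $R(\delta p)$ contains a $k$-subset of a member of $\mathcal A$. Condition on this event, and let $I$ be such a subset. Then $\mathbb P(I\supset I_0)\le2(\delta p)^{|I_0|}$ for every fixed $I_0$.

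Construct $J$ from $\mathcal B$ and $\delta q$ in the same way, independently. Let $\Gamma$ be the graph of a uniformly random bijection from $I$ to $J$, all of this independent of $\Pi$. Write $(k)_s:=k!/(k-s)!\ge(k/e)^s$. For a fixed set $E$ of $s$ pairs, $1\le s\le k$,
$$\mathbb P(\Gamma\supset E)\le4(\delta^2pq)^s/(k)_s\le(4e\delta^2pq/k)^s\le(\kappa/n)^s. \tag{10}$$
Summing over single pairs yields $k\le\kappa n$.

Identify $\Pi$ with its graph, and put $X:=(n)_k\,\mathbb P(\Gamma\subset\Pi\mid\Pi)$. Then $\mathbb EX=1$, and $X>0$ implies $\|S\|\ge k$. Let $\Gamma'$ be an independent copy of $\Gamma$, and $T:=|\Gamma\cap\Gamma'|$. By (10),
$$\mathbb EX^2\le\mathbb E\frac{(n)_k^2}{(n)_{2k-T}}\le(1-2\kappa)^{-k}\,\mathbb En^T\le e^{4\kappa k}\sum_{s=0}^k\binom ks\kappa^s\le e^{5\kappa k}.$$
Hence $\mathbb P(\|S\|\ge k)\ge e^{-k/128}$, by the Cauchy–Schwarz inequality.

Let $\Omega$ be the set of permutations for which $\|S\|\le k/2$. If $\|S\|\ge k$ at $\pi$, then $k$ pairs $(i,\pi(i))$ lie in one rectangle $A\times B$. Every $\sigma\in\Omega$ differs from $\pi$ in at least $k/2$ of these $k$ places, whence $D(\Omega,\pi)^2\ge k/4$. Now (4) gives $\mathbb P(\Pi\in\Omega)\le e^{k/128-k/64}\le1/2$. Thus $\mathbb E\|S\|\ge k/4$. $\square$

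**Proof of Theorem 1.** For the upper bound, fix $p,q$ and let $m:=\Lambda_r(p,q)$. The case $m\ge n$ is trivial. If $m<1/2$, then (2) implies $r_{\mathcal A}(p)\ge up/2$ and $r_{\mathcal B}(q)\ge vq/2$, so that $\mathbb E\|S\|\le uv/n\le4m$.

Let $1/2\le m<n$. Let $\bar p\in[p,1]$ and $\bar q\in[q,1]$ be maximal subject to $r_{\mathcal A}(\bar p)\le m$ and $r_{\mathcal B}(\bar q)\le m$. Then
$$m\le n\bar p\bar q. \tag{11}$$
This is clear if $\bar p=\bar q=1$. If $\bar p=1>\bar q$, then $m=r_{\mathcal B}(\bar q)\le n\bar q$, and the case $\bar q=1>\bar p$ is symmetric. If both are less than one, then by (2),
$$\frac{m^2}{n\bar p\bar q}=\frac{r_{\mathcal A}(\bar p)\,r_{\mathcal B}(\bar q)}{n\bar p\bar q}\le\frac{r_{\mathcal A}(p)\,r_{\mathcal B}(q)}{npq}\le m.$$
Lemma 1 now yields $\mathbb E\|S\|\le Cm$.

For the lower bound, denote the infimum by $\lambda$. Letting $p,q\downarrow0$ shows that $\lambda\le uv/n$. Hence
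$$\mathbb E\|S\|\ge\mathbb P(\|S\|\ge1)\ge1-(1-v/n)^u\ge(1\wedge\lambda)/2 ,$$
and we may assume that $m:=\lambda/3\ge m_0$. Taking $p=1$ and $q\downarrow0$ shows that $\lambda\le2r_{\mathcal A}(1)$, and likewise $\lambda\le2r_{\mathcal B}(1)$. So there are $p,q$ with $r_{\mathcal A}(p)=r_{\mathcal B}(q)=m$. For these, $3m\le2m+m^2/(npq)$, that is, $npq\le m$. Lemma 2 completes the proof. $\square$

For Theorem 2 we split each family into a net and a remainder that can be bounded without cancellation, in the spirit of Giné and Zinn (1984). Three more lemmata are needed. The proof of the first combines Gibbs weights, as in Chatterjee's (2005) treatment of Gaussian comparison, with the random transposition used by Chatterjee (2007).

**Lemma 3.** *If $p\ge b$ and $q\ge a$, then*
$$\mathbb E\|W\|\le C\big(d_{\mathcal A}(p)+d_{\mathcal B}(q)+\log(2|\mathcal A||\mathcal B|)\big).$$

**Lemma 4.** *Let $m\ge1/2$ and $d_{\mathcal A}(p)\le m$. There are a subfamily $\mathcal A_0\subset\mathcal A$ and a map $A\mapsto A_0$ from $\mathcal A$ to $\mathcal A_0$ such that, with $\mathcal A_1:=\{A\triangle A_0:A\in\mathcal A\}$,*
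$$\log|\mathcal A_0|\le Cm,\qquad r_{\mathcal A_1}(p)\le Cm.$$

**Lemma 5.** *Let $b\le1/2$, and let $K$ be a uniformly random subset of $[n]$ of size $bn$. If $x$ ranges over a finite set of vectors with $\sum_ix_i=0$, then*
$$\mathbb E\max_x\Big|\sum_i\eta^b_ix_i\Big|\le5\,\mathbb E\max_x\Big|\sum_{i\in K}x_i\Big| .$$
*If in addition $a\le1/2$, then*
$$d_{\mathcal A}(b)\le10\chi_1,\qquad d_{\mathcal B}(a)\le10\chi_2. \tag{7}$$

**Proof of Lemma 3.** Add the empty set to $\mathcal A$, and let $\mathcal T:=\mathcal A\times\mathcal B$. Then $\|W\|\le\max W+\max(-W)$, so it suffices to bound $\mathbb E\max X$ for $X=\pm W$.

For $H:\mathcal T\to\mathbb R$, let $\langle\cdot\rangle_H$ and $V_H$ denote mean and variance under the probability weights proportional to $e^H$. If $\|h\|\le1$ and $|s|\le1$, then
$$\frac{d}{ds}\langle h\rangle_{H+sh}=V_{H+sh}(h),\qquad e^{-2}V_H\le V_{H+sh}\le e^2V_H , \tag{12}$$
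the latter because the ratio of the two weights lies in $[e^{-2},e^2]$.

Define functions on $\mathcal T$ by $f_i(A,B):=1\{i\in A\}$ and $g_j(A,B):=1\{j\in B\}$. Let
$$Y:=\sum_i\eta_if_i+\sum_j\eta_j'g_j,\qquad H:=X+Y,$$
where $\eta,\eta'$ are distributed as $\eta^p,\eta^q$, and $\eta,\eta',\Pi$ are independent. The difference $\log\sum_{\mathcal T}e^H-\langle H\rangle_H$ is the entropy of the weights. Together with Jensen's inequality this gives
$$\mathbb E\max X\le\mathbb E\max H\le\mathbb E\langle X\rangle_H+\mathbb E\langle Y\rangle_H+\log|\mathcal T| .$$
Since $\mathbb E\langle Y\rangle_H\le d_{\mathcal A}(p)+d_{\mathcal B}(q)$, it remains to show that $\mathbb E\langle X\rangle_H\le C\,\mathbb E\langle Y\rangle_H$.

With $H_i:=H-\eta_if_i$, it follows from (12) that
$$\mathbb E\,\eta_i\langle f_i\rangle_H=\frac p2\,\mathbb E\int_{-1}^1V_{H_i+sf_i}(f_i)\,ds\ge e^{-4}p\,\mathbb EV_H(f_i).$$
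The $g_j$ are treated in the same way, so
$$\mathbb E\langle Y\rangle_H\ge e^{-4}Q,\qquad Q:=p\sum_i\mathbb EV_H(f_i)+q\sum_j\mathbb EV_H(g_j).$$

Next let $i,k$ be uniform on $[n]$, independent of each other and of everything else. Let $H'$ be obtained from $H$ by interchanging $\Pi(i)$ and $\Pi(k)$. The pair $(H,H')$ is exchangeable, and
$$h:=H'-H=\pm(f_i-f_k)(g_{\Pi(k)}-g_{\Pi(i)})$$
satisfies $\|h\|\le1$ and $\mathbb E(h\mid\Pi,Y)=-2X/n$. Therefore
$$\frac4n\,\mathbb E\langle X\rangle_H=\mathbb E\big(\langle h\rangle_{H'}-\langle h\rangle_H\big)\le e^2\,\mathbb EV_H(h).$$
Expand $h$ into four products. The products $f_ig_{\Pi(k)}$ and $f_kg_{\Pi(i)}$ have expected variance
$$w:=n^{-2}\sum_{l,j}\mathbb EV_H(f_lg_j).$$
By exchangeability and (12), $\mathbb EV_H(f_ig_{\Pi(i)})=\mathbb EV_{H'}(f_ig_{\Pi(k)})\le e^2w$, and similarly for $f_kg_{\Pi(k)}$. Hence $\mathbb E\langle X\rangle_H\le Cnw$.

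Finally, let $(A,B)$ and $(A',B')$ be two independent draws from the weights. Then $2\sum_{l,j}V_H(f_lg_j)$ is the mean of
$$|(A\times B)\triangle(A'\times B')|\le pn|A\triangle A'|+qn|B\triangle B'| .$$
The means of $|A\triangle A'|$ and $|B\triangle B'|$ are $2\sum_lV_H(f_l)$ and $2\sum_jV_H(g_j)$. Thus $nw\le Q$. $\square$

**Proof of Lemma 4.** Let $x:=C_1m$ with a large universal constant $C_1$. Let $\mathcal A_0$ be a maximal subfamily whose distinct members satisfy $|A\triangle A'|>x/p$.

Suppose that $\mathcal A_0$ contains $N:=\lceil e^{x/32}\rceil$ sets. By Chernoff's bound, any two of them satisfy $|(A\triangle A')\cap R(p)|\ge x/2$ except with probability $e^{-x/8}$. For large $C_1$ we have $N^2e^{-x/8}\le1/2$, so with probability at least $1/2$ this holds for all pairs. Applying (5) conditionally on $R(p)$ gives $d_{\mathcal A}(p)\ge cx$ with $c$ independent of $C_1$. This is impossible for large $C_1$. Hence $\log|\mathcal A_0|\le x/32$.

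By maximality, each $A$ has some $A_0\in\mathcal A_0$ with $|A\triangle A_0|\le x/p$. The usual symmetrization for independent summands gives $r_{\mathcal A_1}(p)\le x+2d_{\mathcal A_1}(p)$. Since $1_{A\triangle A_0}=|1_A-1_{A_0}|$, inequality (6) gives $d_{\mathcal A_1}(p)\le4m$. $\square$

**Proof of Lemma 5.** Put $k:=bn$, $K_j:=\Pi([j])$, $x(K_j):=\sum_{i\in K_j}x_i$ and $\delta_j:=\mathbb E\max_x|x(K_j)|$. Then
$$\mathbb E\big(x(K_k)\mid K_j\big)=\begin{cases}\dfrac kj\,x(K_j)&\text{if }j\ge k,\\[2mm] \dfrac{n-k}{n-j}\,x(K_j)&\text{if }j\le k.\end{cases}$$
By Jensen's inequality, $\delta_j\le(2+j/k)\delta_k$ for all $j$. Each of the two sets $\{i:\eta^b_i=\pm1\}$ has expected size $k/2$ and is uniformly distributed given its size. This proves the first assertion.

Apply it to the vectors $1_A-|A|/n$, with $K=\Pi^{-1}(B)$ for a largest $B\in\mathcal B$. This yields
$$\mathbb E\max_A\Big|\sum_i\eta_i^b(1_A(i)-|A|/n)\Big|\le5\chi_1,$$
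and so $d_{\mathcal A}(b)\le5\chi_1+a\,\mathbb E|\sum_i\eta_i^b|$. For a largest $A\in\mathcal A$, all coefficients $1_A(i)-a$ have modulus at least $a$. As the $\eta^b_i$ are independent and symmetric,
$$a\,\mathbb E\Big|\sum_i\eta_i^b\Big|\le\mathbb E\Big|\sum_i\eta_i^b(1_A(i)-a)\Big|\le5\chi_1 .$$
The second half of (7) follows by symmetry. $\square$

**Proof of Theorem 2.** For the upper bound, fix $p\ge b$ and $q\ge a$, and let $m:=\Lambda_d(p,q)$. The reductions leading to (11) used only (2), and $\mathbb E\|W\|\le2\,\mathbb E\|S\|$. After enlarging $p$ and $q$, we may therefore assume that
$$m\ge1/2,\qquad d_{\mathcal A}(p),\,d_{\mathcal B}(q)\le m\le npq .$$
Apply Lemma 4 to both families, and write $A_1:=A\triangle A_0$ and $B_1:=B\triangle B_0$. Then
$$|1_{A\times B}-1_{A_0\times B_0}|\le1_{A_1\times B_0}+1_{A_0\times B_1}+1_{A_1\times B_1}.$$
With $\|\cdot\|_{kl}$ denoting the supremum norm on $\mathcal A_k\times\mathcal B_l$, this implies
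$$\mathbb E\|W\|\le\mathbb E\|W\|_{00}+2\,\mathbb E\|S\|_{10}+2\,\mathbb E\|S\|_{01}+2\,\mathbb E\|S\|_{11}.$$
The first term is at most $Cm$ by Lemma 3, and so is the last one by Lemma 1.

For fixed $B_0\in\mathcal B_0$, the set $\Pi^{-1}(B_0)$ is uniformly distributed with a fixed size not exceeding $\lfloor pn\rfloor$. Since $\mathbb P(|R(p)|\ge\lfloor pn\rfloor)\ge1/2$, monotonicity and (3) give
$$\mathbb E\exp\Big(\max_{A_1\in\mathcal A_1}S(A_1,B_0)\Big)\le2\exp\big((e-1)r_{\mathcal A_1}(p)\big).$$
Summing over $B_0$ and using Jensen's inequality, we obtain
$$\mathbb E\|S\|_{10}\le\log(2|\mathcal B_0|)+(e-1)r_{\mathcal A_1}(p)\le Cm .$$
The term $\mathbb E\|S\|_{01}$ is symmetric.

For the lower bound, let $\lambda:=\mathbb E\|W\|$. By (7), $d_{\mathcal A}(b),d_{\mathcal B}(a)\le10\lambda$. If $\lambda\le\mu$, then $\Lambda_d(b,a)\le120\lambda$. If $\lambda>\mu$, then $\mathbb E\|S\|\le2\lambda$, and Theorem 1 provides $p,q$ with $\Lambda_r(p,q)\le C\lambda$. By (2),
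$$\Lambda_d(p\vee b,\,q\vee a)\le\Lambda_r(p,q)+d_{\mathcal A}(b)+d_{\mathcal B}(a)\le C\lambda.\qquad\square$$

## 3. Limit theorems

Now let $n,\mathcal A,\mathcal B$ depend on an index $\nu\to\infty$. We assume that $a,b\le1/2$ and $\mu\to\infty$. The proportions $a$ and $b$ may tend to zero, as they do when one scans for a dependence between rare events, and $\mu$ may grow arbitrarily slowly.

Define distances $\rho_1(A,A'):=|A\triangle A'|/(an)$ and $\rho_2(B,B'):=|B\triangle B'|/(bn)$, and the moduli of continuity
$$\omega(\delta):=\mu^{-1/2}\,\mathbb E\max_{\rho_1(A,A')\le\delta,\ \rho_2(B,B')\le\delta}|W(A,B)-W(A',B')|,$$
$$\omega_1(\delta):=\mu^{-1/2}\,\mathbb E\max_{\rho_1(A,A')\le\delta}|\eta^b(A)-\eta^b(A')| .$$
Define $\omega_2$ in the same way from $\mathcal B$, $\rho_2$ and $\eta^a$. We say that a modulus *vanishes* if it tends to zero when one takes first $\limsup_{\nu\to\infty}$ and then $\delta\downarrow0$.

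**Theorem 3.** *Suppose that $a,b\le1/2$ and $\mu\to\infty$.*

(a) *$\mathbb E\|W\|=o(\mu)$ if and only if $d_{\mathcal A}(b)+d_{\mathcal B}(a)=o(\mu)$.*

(b) *$\mathbb E\|W\|=O(\mu^{1/2})$ if and only if $d_{\mathcal A}(b)+d_{\mathcal B}(a)=O(\mu^{1/2})$.*

(c) *Suppose that the conditions in* (b) *hold. Then for each $\delta>0$ the $\delta$-covering numbers of $(\mathcal A,\rho_1)$ and $(\mathcal B,\rho_2)$ are $O(1)$. Moreover, $\omega$ vanishes if and only if $\omega_1$ and $\omega_2$ vanish.*

The finite-dimensional distributions of $\mu^{-1/2}W$ are approximately Gaussian, by Hoeffding's theorem in the form of Dümbgen (1994, Lemma 3). Thus (b) and (c) characterize the functional central limit theorem, with boundedness and equicontinuity understood in mean. It holds exactly when each family satisfies the corresponding one-sample conditions, with the sampling rate dictated by the other family. No entropy integral is required.

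**Proof of Theorem 3.** Parts (a) and (b) follow from (7) and the bound $\mathbb E\|W\|\le C\Lambda_d(b,a)$.

As for (c), fix $\delta$ and $N$. Suppose that, along a subsequence, $\mathcal A$ contains $N$ sets with mutual distances greater than $\delta$. With probability tending to one, any two of them differ in at least $\delta\mu/2$ points of $R(b)$. By (5),
$$\limsup\mu^{-1/2}d_{\mathcal A}(b)\ge c(\delta\log N)^{1/2},$$
which bounds $N$. The same argument applies to $\mathcal B$.

Lemma 5, applied to the centered versions of the vectors $1_A-1_{A'}$, shows that
$$\omega_1(\delta)\le5\omega(\delta)+\mu^{-1/2}\delta a\,\mathbb E\Big|\sum_i\eta_i^b\Big|\le5\omega(\delta)+\delta .$$
The same bound holds for $\omega_2$. So both vanish if $\omega$ does.

Conversely, suppose that $\omega_1$ and $\omega_2$ vanish. For $\delta\le1$ let $\mathcal A(\delta):=\{A\setminus A':\rho_1(A,A')\le\delta\}$. Its members have at most $\delta an$ points, and $d_{\mathcal A(\delta)}(b)\le2\mu^{1/2}\omega_1(\delta)$ by (6). Apply Theorem 2 to $\mathcal A(\delta)$ and $\mathcal B$, with $p=b$ and $q=\delta a$. For fixed $\delta$ the product term is $O(1)$, whence
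$$\mu^{-1/2}\,\mathbb E\|W\|_{\mathcal A(\delta)\times\mathcal B}\le C\big(\omega_1(\delta)+\mu^{-1/2}d_{\mathcal B}(\delta a)\big)+o(1). \tag{13}$$
If $N(\gamma)$ is the $\gamma$-covering number of $\mathcal B$, then
$$\mu^{-1/2}d_{\mathcal B}(\delta a)\le\omega_2(\gamma)+N(\gamma)\delta^{1/2}.$$
Letting $\nu\to\infty$, $\delta\downarrow0$ and $\gamma\downarrow0$, in this order, shows that the left-hand side of (13) vanishes. The same is true with the roles of the families interchanged. Since
$$W(A,B)-W(A',B')=W(A\setminus A',B)-W(A'\setminus A,B)+W(A',B\setminus B')-W(A',B'\setminus B),$$
the modulus $\omega$ vanishes. $\square$

## 4. Superposed set systems

Suppose that $\mathcal A$ and $\mathcal B$ are closed under taking subsets. Then $\|S\|$ is the size of the largest set that belongs both to $\mathcal A$ and to a randomly relabelled copy of $\mathcal B$. For instance, take the independent sets of two graphs on $[n]$. Theorem 1 then expresses the expected independence number of their random superposition through the expected independence numbers of their random induced subgraphs.

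Such quantities are often bounded by counting common members, as in Alon and Rödl (2005). For general families this can lose an unbounded factor. Fix $k$ and let $n\to\infty$ through multiples of $k$. Let $\mathcal A$ consist of the sets with at most one point outside $[k]$, and $\mathcal B$ of the subsets of $[n/k]$. The expected number of common members of size $k+1$ is asymptotic to $nk^{-k-1}$ and tends to infinity, although $\mathbb E\|S\|\le2$.

The infima in Section 2 are easy to evaluate at a point where the three terms balance.

**Corollary 2.** *Let $\mathcal A,\mathcal B$ be arbitrary families, and let $K\ge1$. The constants implicit below depend only on $K$.*

(a) *If $r_{\mathcal A}(p)$, $r_{\mathcal B}(q)$ and $npq$ all lie in $[m/K,Km]$ for some $p,q$, then $\mathbb E\|S\|\asymp m$. The same holds with $d$ and $W$ in place of $r$ and $S$, provided that $a,b\le1/2$, $p\ge b$ and $q\ge a$.*

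(b) *Let $\alpha,\beta\ge1$. Suppose that for all $p\in[1/n,1]$ the numbers $r_{\mathcal A}(p)$ and $r_{\mathcal B}(p)$ are within a factor $K$ of $(np)^{1/\alpha}$ and $(np)^{1/\beta}$, respectively. Then*
$$\mathbb E\|S\|\asymp n^{1/(\alpha+\beta-1)} .$$

In part (b) the numbers $\alpha-1$ and $\beta-1$ add like codimensions, whatever the structure of the families.

We can now verify that the product term in (1) is needed. For integers $s\ge1$ and $l\ge2$, let $n:=l^2s$. Let $\mathcal A=\mathcal B$ consist of all subsets of $[ls]$ with at most $s$ points, so that $a=b=l^{-2}$ and $\mu=s/l^2$. For $p=q=1/l$ we have $npq=s$ and $r_{\mathcal A}(p)=\mathbb E(s\wedge Z)$, where $Z$ is binomial with mean $s$. Hence $s/2\le r_{\mathcal A}(p)\le s$. Keeping only the points with positive sign shows that $d_{\mathcal A}(p)\ge r_{\mathcal A}(p)/2$. By Corollary 2(a),
$$\mathbb E\|W\|\asymp s .$$
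On the other hand, $S(A,B)\le S([ls],B)$ implies that $\chi_1,\chi_2\le2s/l$, and therefore $\chi_1\chi_2/\mu\le4s$. Thus the upper bound in (1) is attained up to a constant, while $\mathbb E\|W\|\ge cl(\chi_1+\chi_2)$. For $s=1$ the factor $l$ equals $n^{1/2}$.

**Proof of Corollary 2.** In (a), $\Lambda_r(p,q)\asymp m$. Consider any other pair $(p',q')$. By (2), if $p'\ge p$ or $q'\ge q$, then $\Lambda_r(p',q')\ge m/K$. Otherwise the product term at $(p',q')$ is at least its value at $(p,q)$, which is at least $m/K^3$. Now apply Theorem 1. The argument for $\Lambda_d$ and Theorem 2 is identical.

For (b), use (a) with $m:=n^{1/(\alpha+\beta-1)}$, $p:=m^\alpha/n$ and $q:=m^\beta/n$. $\square$
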